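# Bisimilarity Enforcing Supervisory Control for Nondeterministic Specifications: Exact Local Conditions, and a Trichotomy in the Presence of an Idle Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of fully observed nondeterministic discrete event systems for bisimilarity with a fixed, possibly nondeterministic, specification. We introduce a hierarchy of conditions called $k$-synchronous simulation-based controllability. Each level can be tested in polynomial time, and for deterministic specifications the first level is the known existence condition. Every specification has a computable grade 0, 1 or 2. Some level of the hierarchy is necessary and sufficient for all plants exactly when the grade is 0. If the specification has an idle event, that is, one that only labels a self-loop at every state, then supervisor existence is in P for grade 0, PSPACE-complete for grade 1 and EXPTIME-complete for grade 2. All three cases occur. The upper bounds hold without an idle event.

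## 1. Introduction

Bisimulation (Milner, 1989) compares systems by the choices they offer as well as by the sequences they generate. It is therefore a natural control objective when a requirement says which alternatives must remain open. Such requirements are often nondeterministic, and they lie outside the language-based theory of Ramadge and Wonham (1987).

Zhou, Kumar and Jiang (2006) showed that supervisor existence for nondeterministic plants and specifications is decidable in doubly exponential time. Takai (2019) gave a necessary and sufficient condition with an exponential test, and Wang et al. (2026) obtained a similar condition for the more general problem with required events. Jonsson and Larsen (1991) proved PSPACE-hardness for related equations in process algebra. Polynomial tests are known under restrictions. Madhusudan and Thiagarajan (2002) worked in a different control model, and Zhou and Kumar (2011) allowed only deterministic supervisors. Sun, Lin and Chen (2012) treated deterministic specifications. They proved that a supervisor exists if and only if the specification is synchronously simulation-based controllable, and tested this in polynomial time.

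This paper determines how far that last theorem extends. The specification is fixed, the plant is the input, and supervisors may be nondeterministic. There are three contributions.

- First, we extend the condition of Sun et al. to a hierarchy and characterize all specifications for which some level is exact (Theorem 1). They include all deterministic specifications and an explicit class of nondeterministic ones (Corollary 1).
- Second, we give a polynomial-time test for these specifications and a polynomial-space test for a larger class (Theorems 2 and 3). Membership in either class is decidable.
- Third, for specifications with an idle event we prove matching hardness results, so that the problem is in P, PSPACE-complete or EXPTIME-complete (Theorem 4). For such specifications the hierarchy captures every polynomial case, unless P = PSPACE.

Several ideas are borrowed. The hierarchy bounds the size of the sets in the conditions of Takai (2019) and Wang et al. (2026), in the manner of local consistency for constraint satisfaction (Feder and Vardi, 1998). Our pumping patterns resemble the ambiguity criteria of Weber and Seidl (1991). The plan of extracting hardness gadgets from obstructions that are not bounded, or not path-like, parallels the trichotomy of Lutz and Sabellek (2019) for ontology-mediated queries.

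Section 2 fixes notation and states the problems. Section 3 proves the existence condition, Section 4 gives the tests, and Section 5 proves the classification. Section 6 concludes.

## 2. Preliminary and Problem Formulation

### 2.1 Preliminary Results

All automata are finite and share an alphabet $\Sigma$, whose uncontrollable events form the set $\Sigma_{uc}$. The plant, specification and supervisor are
$$G=(X,\Sigma,x_0,\alpha,X_m),\quad R=(Q,\Sigma,q_0,\delta,Q_m),\quad S=(Y,\Sigma,y_0,\beta,Y_m).$$
Transition functions are set-valued and extend to words and to sets of states. In $G\|S$, the $\sigma$-successors of $(x,y)$ form the set $\alpha(x,\sigma)\times\beta(y,\sigma)$, and $(x,y)$ is marked when both components are. Bisimilarity, written $\cong$, respects marking. Without loss of generality, $R$ is accessible and no two of its states are bisimilar.

An event $e$ is *idle* if $\delta(q,e)=\{q\}$ for all $q\in Q$. This is the usual model of an event that the requirement does not restrict.

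We use the standard approximations of bisimilarity, ignoring idle events. Put $x\equiv_0x'$ if the two states have the same marking. Put $x\equiv_{i+1}x'$ if, in addition, their $\sigma$-successors meet the same $\equiv_i$-classes for every non-idle $\sigma$.

**Definition 1.** The *kind* $\kappa(x)$ of a state is its $\equiv_{|Q|}$-class. Its *view* $t=\nu(x)$ consists of $\kappa(t)=\kappa(x)$ and the sets $t[\sigma]=\kappa(\alpha(x,\sigma))$ for all $\sigma\in\Sigma$. The sets of kinds and views of all automata are denoted by $\Gamma$ and $\Theta$.

Both sets are finite and computable from $R$. On $Q$ the approximations stabilize within $|Q|$ steps, so distinct states of $R$ have distinct kinds. Each $\equiv_i$ contains bisimilarity and is preserved by $\|$. Hence
$$\kappa(x)=\kappa(x'),\quad (x,y)\cong q,\quad (x',y)\cong q'\quad\Longrightarrow\quad q=q'.\tag{1}$$

### 2.2 A Motivating Example

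After each move $a$, a robot must be offered exactly one of two sensors $b$ and $c$, and both outcomes must be possible. Thus $R$ has $\delta(q_0,a)=\{q_1,q_2\}$ and $\delta(q_1,b)=\delta(q_2,c)=\{q_0\}$. All events are controllable and no state is marked.

Suppose that $a$ takes the plant from $x_0$ to a state $x_1$, from which both $b$ and $c$ return to $x_0$. Then $R$ itself is a suitable supervisor, although no deterministic one exists. Now add two more $a$-successors: $x_2$, which returns only by $b$, and $x_3$, which returns only by $c$. After $a$, a supervisor must enable $b$ for $x_2$ and $c$ for $x_3$, but it cannot enable both because of $x_1$. Each plant state can be matched on its own. The conflict appears only when several are examined together.

### 2.3 Problem Formulation

**Definition 2.** An automaton $S$ is *admissible* if $\beta(y,\sigma)\ne\emptyset$ for all $y\in Y$ and $\sigma\in\Sigma_{uc}$. It is a *bisimilarity enforcing supervisor* if also $G\|S\cong R$.

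For fixed $R$, $\Sigma$ and $\Sigma_{uc}$, let $\mathrm{BC}(R)$ be the problem of deciding whether a given plant has such a supervisor.

**Problem 1:** For which $R$ is it enough to examine boundedly many plant states together?

**Problem 2:** How can these specifications be recognized, and how is supervisor existence then tested?

**Problem 3:** What is the complexity of $\mathrm{BC}(R)$ for the other specifications?

## 3. Supervisory Control for Bisimilarity

We begin with the existence condition. Let $k\ge1$, and let $\mathcal F$ be a family of subsets of $X\times Q$ of size at most $k$ that is closed under subsets. A set is *consistent* if all its subsets of size at most $k$ lie in $\mathcal F$. A *$\sigma$-move* of $W\subseteq X\times Q$ is a triple $(x,q,x')$ with $(x,q)\in W$ and $x'\in\alpha(x,\sigma)$. A set $W'$ is *$\sigma$-extendable over $W$* if, for every list of at most $k$ $\sigma$-moves $(x_i,q_i,x_i')$ of $W$, there are $q_i'\in\delta(q_i,\sigma)$ that make $W'\cup\{(x_i',q_i')\}_i$ consistent.

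**Definition 3.** The family $\mathcal F$ is a *$k$-synchronous simulation* if it contains $\{(x_0,q_0)\}$ and every $W\in\mathcal F$ satisfies the following.

- (S1) If some pair in $W$ has a marked second component, then $x\in X_m\Leftrightarrow q\in Q_m$ for all $(x,q)\in W$.
- (S2) For each $\sigma\in\Sigma_{uc}$, the empty set is $\sigma$-extendable over $W$.
- (S3) For all $(x,q)\in W$, $\sigma\in\Sigma$ and $q'\in\delta(q,\sigma)$, there is $x'\in\alpha(x,\sigma)$ such that $\{(x',q')\}$ is $\sigma$-extendable over $W$.

If such a family exists, $R$ is *$k$-synchronously simulation-based controllable* with respect to $G$, or *$k$-controllable* for short.

**Remark 1.** Let $R$ be deterministic and $k=1$. By (S3), $\mathcal F$ contains every pair $(x,q)$ reached by a common word. The three conditions then say that $x$ is marked if $q$ is, that $q$ enables the uncontrollable events of $x$, and that $x$ enables the events of $q$. This is the condition of Sun et al. (2012).

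To analyse the hierarchy, we record only which views a plant can reach by each word.

**Definition 4.** A *profile* is a map $\Lambda:\Sigma^*\to2^\Theta$ that has finitely many distinct subtrees $\Lambda_s=\Lambda(s\,\cdot)$ and satisfies
$$\kappa(\Lambda(s\sigma))=\bigcup_{t\in\Lambda(s)}t[\sigma]\qquad\text{for all }s,\sigma.$$
Its *root kinds* are $\kappa(\Lambda(\epsilon))$, and it is *rooted* if $|\Lambda(\epsilon)|=1$. For $A\subseteq X$ put $\Lambda^A(s)=\nu(\alpha(A,s))$. The profile of $G$ is $\Lambda^{\{x_0\}}$.

Unions and inclusions of profiles are pointwise. If $\Pi$ and $\Lambda_s$ have the same root kinds, then replacing $\Lambda_s$ by $\Pi$ gives a profile $\Lambda[s\leftarrow\Pi]$.

A *colouring* of a set of kinds is a map from that set to $Q$. Let $T\subseteq\Theta$, and for each $\sigma$ let $V_\sigma$ be a set of colourings of $\bigcup_{t\in T}t[\sigma]$. Define $\Phi(T,(V_\sigma)_\sigma)$ as the set of colourings $f$ of $\kappa(T)$ that satisfy the following.

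- *Marking condition.* There is a bit $b$ such that, for each kind $\gamma$, $f(\gamma)$ is marked exactly when $b=1$ and $\gamma$ is marked.
- *$\sigma$-condition*, for each $\sigma$. There is a *witness* $U\subseteq V_\sigma$, nonempty if $\sigma\in\Sigma_{uc}$, such that
$$\{g(\gamma):g\in U,\ \gamma\in t[\sigma]\}=\delta(f(\kappa(t)),\sigma)\qquad\text{for all }t\in T.$$

The operator $\Phi$ is monotone in each $V_\sigma$. So every profile has a greatest family $(V_s)_s$ with
$$V_s\subseteq\Phi(\Lambda(s),(V_{s\sigma})_\sigma)\qquad\text{for all }s,\tag{2}$$
and equality holds for this family. Its member $V_\epsilon$ is the *value* $\mathrm{Val}(\Lambda)$, and $V_s=\mathrm{Val}(\Lambda_s)$. A rooted profile is *solvable* if its value contains the *initial colouring*, which sends the root kind to $q_0$. Other rooted profiles are *unsolvable*.

A *context* $C$ is a profile with the subtree at one word removed. That word is its *path*. Filling the hole with $\Pi$ gives $C[\Pi]$. Applying $\Phi$ along the path gives a monotone map, also written $C$, with $\mathrm{Val}(C[\Pi])=C(\mathrm{Val}(\Pi))$. Contexts can be composed, and contexts with two holes are treated in the same way. A rooted context $P$ *accepts* $V$ if $P(V)$ contains the initial colouring, and *rejects* $V$ otherwise.

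Two facts will be used often.

- (F1) If $\Lambda'\subseteq\Lambda$, then the restrictions of the colourings in $\mathrm{Val}(\Lambda)$ lie in $\mathrm{Val}(\Lambda')$. Hence a rooted subprofile of a solvable profile is solvable. Likewise $C(V)\subseteq C'(V)$ if $C'\subseteq C$ have the same kinds at the root and at the hole.
- (F2) If $\Lambda$ is unsolvable, then for all large $n$ so is every profile that agrees with $\Lambda$ on the words shorter than $n$.

For (F1), restrict all witnesses. For (F2), the greatest family is the limit of iterating $\Phi$ from the sets of all colourings, because these sets are finite. The $n$-th iterate at the root uses only words shorter than $n$.

**Proposition 1.** A bisimilarity enforcing supervisor exists if and only if the profile of $G$ is solvable. For fixed $R$ this is decidable in exponential time, and a supervisor with at most $2^{|X|}|Q|^{|\Gamma|}$ states can then be constructed.

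*Proof.* Let $S$ be such a supervisor and $y\in\beta(y_0,s)$. For each $x\in\alpha(x_0,s)$, the state $(x,y)$ is bisimilar to a unique state of $R$. By (1), this defines a colouring $f_{s,y}$. The sets $V_s=\{f_{s,y}:y\in\beta(y_0,s)\}$ satisfy (2): take $b$ to be the marking of $y$, and $U=\{f_{s\sigma,y'}:y'\in\beta(y,\sigma)\}$.

Conversely, take as supervisor states the pairs $(A,f)$ with $A\subseteq X$ and $f\in\mathrm{Val}(\Lambda^A)$. Start from $\{x_0\}$ with the initial colouring. Mark $(A,f)$ according to its bit $b$, and give it the $\sigma$-successors $(\alpha(A,\sigma),g)$ for $g$ in its witness. This automaton is admissible, and relating $(x,(A,f))$ to $f(\kappa(x))$ for $x\in A$ gives a bisimulation. The values are found by fixed-point iteration over the subsets of $X$. ∎

**Lemma 1.** Let $\Lambda^1,\dots,\Lambda^m$ be rooted profiles with the same root label, given by their finite graphs of subtrees. One can build in polynomial time a plant consisting of an initial state and $m$ disjoint components, with no transitions leaving a component, such that keeping the components in a nonempty set $I$ gives the profile $\bigcup_{i\in I}\Lambda^i$.

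*Proof.* Component $i$ has a state $(\Pi,t)$ for each subtree $\Pi$ of $\Lambda^i$ and each $t\in\Pi(\epsilon)$, marked as $\kappa(t)$ is. Its $\sigma$-successors are the states $(\Pi_\sigma,t')$ with $\kappa(t')\in t[\sigma]$. The initial state copies the marking and transitions of all $m$ root states. Induction on $l$ shows that $(\Pi,t)$ is $\equiv_l$-equivalent to any state with view $t$, for $l\le|Q|$. So its view is $t$, and the same argument applies to the initial state. In component $i$, a nonempty word $s$ reaches exactly the states $(\Lambda^i_s,t)$. ∎

We now define the patterns that govern the classification.

**Definition 5.** Let $\Lambda$ be unsolvable. A *segment* is a pair $(s,s')$ in which $s\ne\epsilon$ is a proper prefix of $s'$. Its *region* is $s\Sigma^*\setminus s'\Sigma^*$. It is *critical* if some solvable $\Lambda'\subseteq\Lambda$ differs from $\Lambda$ only in this region.

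The *signature* of a word $s$ consists of the root kinds of $\Lambda_s$, the value of $\Lambda_s$, and the family of sets accepted by the context of $s$ in $\Lambda$.

A *relay* is a critical segment whose two ends have the same signature. A *branching relay* consists of a word $s\ne\epsilon$, two prefix-incomparable extensions $s_1,s_2$ with the same signature as $s$, and a relay of the same profile that starts at or below $s_1$.

The *grade* of $R$ is 2 if some unsolvable profile has a branching relay. It is 0 if no unsolvable profile has a relay, and it is 1 otherwise.

Criticality survives weakening elsewhere:

- (F3) If a segment is critical in $\Lambda$, and an unsolvable $\Xi\subseteq\Lambda$ agrees with $\Lambda$ on its region, then it is critical in $\Xi$.

Indeed, use $\Lambda'$ inside the region and $\Xi$ outside it. The kinds match at both ends, and (F1) applies.

A *tree* will mean a finite tree of words in which every inner node has all $|\Sigma|$ children. A single leaf has *order* 0. A tree has order at most $r+1$ if, for some root-to-leaf path, all subtrees hanging off that path have order at most $r$. This is a form of the Strahler number. Let $N$ be the number of possible signatures.

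**Lemma 2.** Let $\Lambda$ be unsolvable.

(a) If $(s_0,s_1),\dots,(s_{N-1},s_N)$ are critical, then some $(s_i,s_l)$ is a relay.

(b) Suppose $R$ has grade at most 1. If a relay starts at or below every non-root inner node of a tree, then the tree has order at most $N+1$.

*Proof.* (a) Two of the $s_i$ have the same signature, and enlarging a segment keeps it critical.

(b) We show that a proper subtree whose inner nodes carry at most $r$ signatures has order at most $r$. For $r=0$ it is a leaf. Otherwise, the inner nodes that share the signature of its root are pairwise comparable, since there is no branching relay. So they lie on one path, and the subtrees hanging off that path carry at most $r-1$ signatures. ∎

The next lemma is the main combinatorial step. It says that a union can be reduced to boundedly many members unless a relay appears.

**Lemma 3.** There is a number $h\ge|\Theta|$, computable from $R$, with the following property. Let $\Lambda$ be unsolvable, let $s\ne\epsilon$, and let $\Lambda_s=\bigcup_{i\in I}\Lambda^i$ be a finite union of profiles. Then at least one of the following holds.

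(i) For some $J\subseteq I$ with $|J|\le h$, the union $\Pi=\bigcup_{i\in J}\Lambda^i$ has the root kinds of $\Lambda_s$, and $\Lambda[s\leftarrow\Pi]$ is unsolvable.

(ii) For some $\Pi\subseteq\Lambda_s$, the profile $\Lambda[s\leftarrow\Pi]$ is unsolvable and has $N$ consecutive critical segments starting at $s$.

*Proof.* Put $c=3|\Theta|$ and $M=2^{|\Sigma||Q|^{|\Gamma|}}$. Define $h_0=0$, $h_{r+1}=Mh_r+(|\Sigma|+1)c$ and $h=h_N+c$.

Shrink $I$, and with it $\Lambda_s$, until $I$ is minimal subject to keeping the root kinds and unsolvability. If $|I|\le h$, then (i) holds. So assume $|I|>h$.

*Preparation.* Take $n>|s|$ as in (F2). For each word $v=sw$ of length at most $n$, choose $Z_v\subseteq I$ with $|Z_v|\le c$ as follows. For each view $t\in\Lambda(v)$, include three indices $i$ with $t\in\Lambda^i(w)$, or all of them if there are fewer.

Let $I_0=I\setminus Z_s$. For $J\subseteq I_0$ with $|J|\le2$, define $\Delta^J$ to equal $\Lambda$ outside $s\Sigma^*$. At $sw$ with $|sw|<n$, its label is $\bigcup_{i\in I\setminus J}\Lambda^i(w)$. At $v=sw$ with $|v|=n$, its subtree is $\bigcup_{i\in Z_v\setminus J}\Lambda^i_w$. By the choice of $Z_v$, the label at such a $v$ is still $\bigcup_{i\in I\setminus J}\Lambda^i(w)$. So $\Delta^J$ is a profile. Write $\Delta=\Delta^\emptyset$ and $\Delta^i=\Delta^{\{i\}}$. Then:

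- (a) $\Delta$ is unsolvable, and $\Delta^i$ is solvable for each $i\in I_0$.
- (b) The profiles $\Delta^J$ agree outside $s\Sigma^*$ and decrease as $J$ grows.
- (c) Let $v$ extend $s$, with $|v|\le n$ and $J\cap Z_v=\emptyset$. Then $\Delta^J(v)=\Delta(v)$. If $|v|=n$, then also $\Delta^J_v=\Delta_v$.

Property (a) follows from (F2), minimality and (F1). The other two hold by construction. Call any triple $(s,I_0,(\Delta^J)_J)$ with $|s|\le n$, $I_0\cap Z_s=\emptyset$ and (a)–(c) a *stage*.

*One step.* Consider a stage with $|I_0|>h_{r+1}$. Say that $i\in I_0\setminus Z_v$ *cuts* $v$ if $\Delta^i[v\leftarrow\Delta_v]$ is solvable. No index cuts $s$, by (a) and (b). Every extension of length $n$ is cut, by (a) and (c). Take a longest uncut extension $v$ of length at most $n$. Then each $v\sigma$ is cut by some index $i_\sigma$.

Discard from $I_0$ the members of $Z_v$ and of all $Z_{v\sigma}$. The tuple $(\mathrm{Val}(\Delta^j_{v\sigma}))_\sigma$ takes at most $M$ values on the remaining indices $j$. So it is constant on a set $I_1$ with $|I_1|>h_r$. Fix $j\in I_1$.

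The profile $\Delta^j[v\leftarrow\Delta_v]$ is unsolvable because $v$ is uncut. Replace its subtrees at the words $v\sigma$ by those of $\Delta^j$, one at a time. The final result is $\Delta^j$, which is solvable. Hence there are $s'=v\sigma$ and an unsolvable $\Xi$ such that
$$\Delta^j\subseteq\Xi\subseteq\Delta,\qquad\Xi_{s'}=\Delta_{s'},\qquad\Xi[s'\leftarrow\Delta^j_{s'}]\text{ is solvable}.$$

For $J\subseteq I_1$ with $|J|\le2$, put $\Xi^J=\Xi[s'\leftarrow\Delta^J_{s'}]$. Then $(s',I_1,(\Xi^J)_J)$ is a stage. Property (a) holds because $\mathrm{Val}(\Delta^i_{s'})$ is the same for all $i\in I_1$, and (b) and (c) are inherited.

The profile $\Delta^{\{j,i_\sigma\}}[s'\leftarrow\Delta_{s'}]$ is contained in $\Delta^{i_\sigma}[s'\leftarrow\Delta_{s'}]$, so it is solvable. It is also contained in $\Xi$, and differs from $\Xi$ only in the region of $(s,s')$. Thus $(s,s')$ is critical in $\Xi$.

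*Iteration.* Initially $|I_0|>h_N$, so $N$ steps can be made. Each step changes the profile only at or below the word of its stage. By (F3), the earlier segments remain critical. This gives (ii). ∎

A relay can be normalized into a strong block and a weak block.

**Lemma 4.** Let $(s,s')$ be a relay of $\Lambda$. Let $P$ be the context of $s$, and put $E=\Lambda_s$ and $V=\mathrm{Val}(E)$. The set $K$ of root kinds of $E$ is nonempty. There are contexts $C'\subseteq C$ with kinds $K$ at the root and at the hole, and a set $V^+\supseteq V$ accepted by $P$, such that
$$C(V)=V,\qquad C(V^+)=C'(V)=V^+.$$
Moreover, the path $u$ of $C$ satisfies $\delta(q,uu)=\delta(q,u)$ for all $q$.

*Proof.* If $K$ were empty, all labels in the region would be empty, and the segment could not be critical. Let $C_0$ and $C_0'$ be the parts of $\Lambda$ and of the solvable profile $\Lambda'$ between $s$ and $s'$. Let $u_0$ be their path. Then $P$ accepts $C_0'(V)$. Equality of signatures gives $C_0(V)=V$, and shows that $C_0$ maps sets accepted by $P$ to sets accepted by $P$.

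Choose $\ell\ge1$ so that the $\ell$-th powers of the map $C_0$ and of the relation $\delta(\cdot,u_0)$ are idempotent. Take $C=C_0^{2\ell}$, $C'=C_0^\ell C_0'C_0^{\ell-1}$ and $V^+=C_0^\ell(C_0'(V))$. The equations follow, and $V\subseteq V^+$ by (F1). ∎

For $I\subseteq[m]=\{1,\dots,m\}$, define $\mathrm{Test}(I)=C_1\cdots C_m[E]$, where $C_i=C$ for $i\in I$ and $C_i=C'$ otherwise. This profile has $O(m)$ distinct subtrees, and
$$\begin{gathered}\mathrm{Test}(I)\cup\mathrm{Test}(J)=\mathrm{Test}(I\cup J),\\ \mathrm{Val}(\mathrm{Test}([m]))=V,\qquad\mathrm{Val}(\mathrm{Test}(I))\supseteq V^+\ \text{ for }I\ne[m].\end{gathered}\tag{3}$$
For the last claim, the lowest copy of $C'$ produces $V^+$, and both blocks preserve containment of $V^+$.

**Theorem 1.** Let $R$ be any specification.

(a) If $G$ has a bisimilarity enforcing supervisor, then $R$ is $k$-controllable for every $k$.

(b) If $R$ has grade 0, there is a $k$, computable from $R$, such that for every plant a bisimilarity enforcing supervisor exists if and only if $R$ is $k$-controllable.

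(c) If $R$ has positive grade, then for every $k$ there is a plant that has no such supervisor although $R$ is $k$-controllable.

*Proof.* (a) Call $W$ *feasible* if some state $y$ of an admissible automaton satisfies $(x,y)\cong q$ for all $(x,q)\in W$. Let $\mathcal F$ consist of the feasible sets of size at most $k$. Condition (S1) follows from the marking of $y$. Any $\sigma$-successor of $y$ answers all $\sigma$-moves at once, which gives (S2). For (S3), use a successor $(x',y')\cong q'$ of $(x,y)$.

(b) Put $k=h|\Gamma|(|\Gamma|+1)$. Suppose that $\mathcal F$ is a $k$-synchronous simulation but the profile of $G$ is unsolvable. We derive a contradiction in three steps.

*Step 1: an unsolvable profile using few states per word.* For $A\subseteq X$, fix a subset $\rho(A)$ that contains one state of each kind in $A$. An *agent* is a pair $(A,r)$ with $|A|\le|\Gamma|$ and a *credit* $r\ge0$. If $r>0$, its $\sigma$-successors are the agents $(\{x'\},r-1)$ with $x'\in\alpha(A,\sigma)$. If $r=0$, its only $\sigma$-successor is $(\rho(\alpha(A,\sigma)),0)$.

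A *team* $B$ is a set of agents of equal credit. Write $Bw$ for its successor team under a word $w$, and $[B]$ for the union of its state sets. Then $[B\sigma]\subseteq\alpha([B],\sigma)$, and these two sets have the same kinds. So $\Pi^B(w)=\nu([Bw])$ is a profile, and it is the union of the profiles of the agents of $B$. Teams of credit zero never grow.

By (F2), the team $B_\epsilon=\{(\{x_0\},n)\}$ has an unsolvable profile for large $n$. Process the nonempty words of length at most $n$ in order of length. When $s\sigma$ is processed, the current subtree there is $\Pi^{B_s\sigma}$. Alternative (ii) of Lemma 3 is excluded by Lemma 2(a). So we can replace $B_s\sigma$ by a subteam $B_{s\sigma}$ of at most $h$ agents, keeping its kinds and keeping unsolvability. For longer words put $B_{s\sigma}=B_s\sigma$.

The sets $A_s=[B_s]$ then satisfy
$$|A_s|\le h|\Gamma|,\qquad A_{s\sigma}\subseteq\alpha(A_s,\sigma),\qquad\kappa(A_{s\sigma})=\kappa(\alpha(A_s,\sigma)),$$
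and the profile $s\mapsto\nu(A_s)$ is unsolvable.

*Step 2: consistent sets define colourings.* We claim that $\{(x,q),(x',q')\}\in\mathcal F$ and $x\equiv_ix'$ imply $q\equiv_iq'$. The markings agree by (S1), which settles $i=0$. Suppose $x\equiv_{i+1}x'$, and let $p\in\delta(q,\sigma)$ with $\sigma$ non-idle. Take $z\in\alpha(x,\sigma)$ from (S3), and choose $z'\in\alpha(x',\sigma)$ with $z'\equiv_iz$. Extendability gives $p'\in\delta(q',\sigma)$ with $\{(z,p),(z',p')\}\in\mathcal F$, because $k\ge2$. By induction, $p\equiv_ip'$. The claim follows by symmetry. In particular, a consistent set pairs states of the same kind with the same state of $R$.

*Step 3: the profile is solvable.* Let $V_s$ consist of the colourings $f$ of $\kappa(A_s)$ for which $W=\{(x,f(\kappa(x))):x\in A_s\}$ lies in $\mathcal F$. The marking condition follows from (S1).

Given $f\in V_s$ and $\sigma$, list one $\sigma$-move from each $x\in A_s$ to each kind in $\nu(x)[\sigma]$. Also list one move into each state of $A_{s\sigma}$. The list has at most $k$ entries. Extend by this list each set that (S2) and (S3) provide for $W$ and $\sigma$. By Step 2, each extension defines a colouring $g\in V_{s\sigma}$. Let $U$ be the set of these colourings.

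The listed moves give the inclusion $\subseteq$ in the $\sigma$-condition. Condition (S3) gives the inclusion $\supseteq$, and (S2) makes $U$ nonempty when $\sigma\in\Sigma_{uc}$. Thus (2) holds. Since $V_\epsilon$ contains the initial colouring, this contradicts Step 1.

(c) Let $m=(k+2)|\Gamma|$, and build $G$ by Lemma 1 from the profiles $P[\mathrm{Test}(\{i\})]$. By (3), $G$ has no supervisor, but deleting component $i$ leaves a plant $G_i$ with a supervisor $S_i$. Let $\mathcal F$ consist of $\{(x_0,q_0)\}$ and the feasible sets of size at most $k$. Only the first set needs checking, and (S1) follows from any $S_i$.

A list of $k$ moves misses some component $i$. Any $\sigma$-successor of the initial state of $S_i$ answers that list, which gives (S2).

For (S3), fix $q'\in\delta(q_0,\sigma)$. For each $i$, choose a $\sigma$-successor $(x_i,y_i)\cong q'$ of the initial state of $G_i\|S_i$. At least $k+2$ indices give the same kind $\kappa(x_i)$. Let $x'$ be one of the corresponding states. Given a list of moves, choose one of these indices $i$ whose component contains neither $x'$ nor the target of a move. Then $(x',y_i)$ is reachable in $G_i\|S_i$, so $(x',y_i)\cong q'$ by (1). The same $y_i$ answers the list. ∎

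The subset automaton of $R$, whose states are the sets $\delta(q_0,w)$, gives an explicit criterion for grade 0. Call its step from a set under $\sigma$ *nondeterministic* if some member of the set has two $\sigma$-successors.

**Lemma 5.** In Lemma 4, the closed walk labelled $u$ from $\delta(q_0,su)$ contains a nondeterministic step and visits only sets with at least two elements.

*Proof.* Call a colouring at a word $w$ *proper* if its values lie in $\delta(q_0,w)$. Witnesses for proper colourings contain only proper colourings. The context $PC$ rejects $V$ and accepts $V^+$, so some $f_0\in V^+\setminus V$ is proper at $su$.

Write $u=\sigma_1\cdots\sigma_l$. Let $V_i$, $V_i^+$ and $V_i'$ be the sets at depth $i$ of the path in the evaluation of $C(V)$, $C(V^+)$ and $C'(V)$. If $f_i\in V_i^+\setminus V_i$ is proper, its $\sigma_{i+1}$-witness in $V_{i+1}^+$ is not contained in $V_{i+1}$. So the witness contains a proper $f_{i+1}\in V_{i+1}^+\setminus V_{i+1}$. This defines $f_0,\dots,f_l$.

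Suppose that no step is nondeterministic. We show that $f_i$ restricts to a member of $V_i'$. This holds for $i=0$, since $V_0'=V^+$. Assume it for $i$. The labels on the path of $C'$ are nonempty, so the restriction of $f_i$ has a nonempty $\sigma_{i+1}$-witness in $V_{i+1}'$. Each member of that witness agrees with $f_{i+1}$, because each relevant set $\delta(q,\sigma_{i+1})$ has at most one element. Finally $f_l\in V_l'=V$, a contradiction.

Suppose instead that the $i$-th set of the walk has at most one element. Then it is a singleton and $f_i$ is the only proper colouring there, so $V_i$ contains no proper colouring. The profile $PCC'C[E]$ is solvable, and its value at $w=suu\sigma_1\cdots\sigma_i$ is $V_i$. But in a solvable profile, every $q\in\delta(q_0,w)$ is taken by some proper colouring in the value at $w$, by induction on $w$ and the $\sigma$-conditions. This is again a contradiction. ∎

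**Corollary 1.** Suppose that every closed walk of the subset automaton of $R$ either has no nondeterministic step or visits a set with at most one element. Then $R$ has grade 0.

This covers deterministic specifications, and cyclic tasks in which each round of bounded length ends in a single home state. The hypothesis is preserved when idle events are added.

**Example 1.** The specification of Section 2.2 has grade 0 by Corollary 1. For the second plant, it is 1-controllable: use the pairs $(x_0,q_0)$, $(x_1,q_1)$, $(x_1,q_2)$, $(x_2,q_1)$ and $(x_3,q_2)$. It is not 2-controllable. Indeed, (S3) forces $(x_2,q_1)$ and $(x_3,q_2)$, and either choice for $x_1$ conflicts with one of them.

## 4. Test Algorithms for the Existence of a Bisimilarity Enforcing Supervisor

This section solves Problem 2 and proves the polynomial-space bound needed for Problem 3.

**Algorithm 1.** The input is $G$ and $R$, and $k$ is fixed.

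Step 1: Let $\mathcal F$ contain all subsets of $X\times Q$ of size at most $k$.

Step 2: Simultaneously delete all sets that violate (S1), (S2) or (S3). Repeat until nothing changes.

Step 3: Answer yes if $\{(x_0,q_0)\}$ remains.

**Theorem 2.** Algorithm 1 decides $k$-controllability in time $O(|\Sigma|(|X||Q|)^{3k+1})$. Hence $\mathrm{BC}(R)$ is in P when $R$ has grade 0.

*Proof.* The three conditions are monotone in $\mathcal F$ and pass from $W$ to its subsets. So the algorithm computes the greatest family that satisfies them. There are $O((|X||Q|)^k)$ sets and at most that many rounds. Checking one set by enumeration takes time $O(|\Sigma|(|X||Q|)^{k+1})$. The last claim follows from Theorem 1(b). ∎

For grade 1, put $h'=|\Sigma|h+|\Theta|$. We keep a table $\tau$ that assigns a set of colourings of $\kappa(A)$ to each $A\subseteq X$ with $|A|\le h'|\Gamma|$.

A *derivation* for $A$ is a tree of order at most $N+1$ whose nodes $w$ carry sets $A_w\subseteq X$, subject to three requirements.

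- The root carries $A$.
- Each $A_{w\sigma}$ is a subset of $\alpha(A_w,\sigma)$ with the same kinds.
- The sets at the leaves have size at most $h'|\Gamma|$.

Its *result* is obtained by putting $\tau(A_w)$ at the leaves and applying $\Phi(\nu(A_w),\cdot)$ at the inner nodes.

**Algorithm 2.** The input is $G$, and $R$ is fixed.

Step 1: Let each $\tau(A)$ contain all colourings.

Step 2: While the result of some derivation for some $A$ does not contain $\tau(A)$, intersect $\tau(A)$ with that result.

Step 3: Answer yes if $\tau(\{x_0\})$ contains the initial colouring.

**Theorem 3.** If $R$ has grade at most 1, then Algorithm 2 decides $\mathrm{BC}(R)$ in polynomial space.

*Proof.* The table has polynomial size. A derivation of order at most $r$ with a prescribed result can be guessed by walking down its main path. At each node, guess the sets and results of the children, and verify the children off the path recursively with order $r-1$. The recursion depth is at most $N+1$. So Savitch's theorem gives polynomial space.

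By (F1), the inclusions $\mathrm{Val}(\Lambda^A)\subseteq\tau(A)$ are maintained. A negative answer is therefore correct. For the converse, let $\tau$ be the final table. We use the teams from the proof of Theorem 1.

*Claim.* Let $B$ be a team of at most $h'$ agents, and let $P$ be a context, possibly with empty path, such that $P[\Pi^B]$ is unsolvable. Then there is a profile $E$ with the root kinds of $\Pi^B$ such that $P[E]$ is unsolvable and $\tau([B])\subseteq\mathrm{Val}(E)$.

We use induction on the credit of $B$. If the credit is zero, all teams $Bw$ have at most $h'$ agents. Derivations with one inner node show that the sets $\tau([Bw])$ satisfy (2) for $\Pi^B$. So we can take $E=\Pi^B$.

Let the credit be positive. A *configuration* is a tree whose root is an inner node, together with a subteam $B_w\subseteq Bw$ at each leaf $w$. We require that $|B_w|\le h'$, that $B_w$ has the same kinds as $Bw$, and that $P[\Pi^B]$ stays unsolvable when each subtree $\Pi^{Bw}$ is replaced by $\Pi^{B_w}$. By (F2), a deep enough complete tree gives a configuration. Choose one with the fewest nodes and, among these, with the least $\sum_w|B_w|$. Call a leaf *large* if $|B_w|>h$.

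Every non-root inner node has a large leaf below it. Otherwise some non-root inner node $w$ has as children only leaves that are not large. Choose from $Bw$ a predecessor of every agent at these leaves, and an agent for each view in $\nu([Bw])$. This subteam has at most $h'$ agents, and its profile contains the current subtree at $w$. By (F1), $w$ could be made a leaf, contrary to minimality.

Apply Lemma 3 at the large leaves, one after another, with the agents as indices. Alternative (i) fails at the outset by minimality. It continues to fail by (F1), because each application only shrinks the profile. So alternative (ii) holds each time, and (F3) preserves the segments already found. In the final profile, Lemma 2(a) gives a relay at or below every large leaf. By Lemma 2(b), the tree has order at most $N+1$.

Return to the chosen configuration. Its leaf teams have smaller credit than $B$. Apply the induction hypothesis at the leaves one after another. This replaces each $\Pi^{B_w}$ by a profile whose value contains $\tau([B_w])$, and it keeps unsolvability. Let $E$ be the resulting profile in the hole of $P$.

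The sets $[Bw]$ at the inner nodes and $[B_w]$ at the leaves form a derivation for $[B]$. Its result contains $\tau([B])$, since the table is final. Its result is contained in $\mathrm{Val}(E)$ by monotonicity. This proves the claim.

If $G$ has no supervisor, apply the claim with empty $P$ and $B=\{(\{x_0\},n)\}$ for large $n$. It shows that the algorithm answers no. ∎

**Proposition 2.** The grade of $R$ is computable.

*Proof.* We use two theorems of Rabin (1969, 1972). Satisfiability of monadic second-order formulas on the tree $\Sigma^*$ is decidable. Every satisfiable formula has a solution whose labelling has finitely many distinct subtrees.

Labellings by views or colourings are tuples of set variables. The equation in Definition 4, inclusion, and agreement outside a region are first-order conditions. A colouring lies in $\mathrm{Val}(\Lambda_s)$ exactly when it lies at $s$ in some family satisfying (2). The context of $s$ accepts $V$ exactly when some family satisfies (2) outside $s\Sigma^*$, equals $V$ at $s$, and contains the initial colouring at the root. Thus the existence of a relay, and that of a branching relay, are satisfiability questions. ∎

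**Remark 2.** The bounds obtained here for $N$, $h$ and $k$ are non-elementary in $|Q|$, and we do not claim that they are sharp. For a given $k$, Algorithm 1 is polynomial in both $G$ and $R$, and its negative answers are correct for every specification.

## 5. Complexity Classification for Specifications with an Idle Event

For $j\in\{1,2\}$, consider finite terms built from one constant and two symbols $0,1$ of arity $j$. A *deterministic top-down automaton* assigns to a state $z$ and a symbol $c$ the child states $z^{c,1},\dots,z^{c,j}$, and specifies which states accept the constant.

Deciding whether a list of such automata accepts a common term is PSPACE-hard for $j=1$ (Kozen, 1977) and EXPTIME-hard for $j=2$ (Seidl, 1994). Larger alphabets reduce to these two symbols. One replaces each symbol by a fixed-length chain spelling its binary code, followed when $j=2$ by a comb holding its arguments.

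**Theorem 4.** Suppose $R$ has an idle event $e$. Then $\mathrm{BC}(R)$ is in P if $R$ has grade 0, PSPACE-complete if $R$ has grade 1, and EXPTIME-complete if $R$ has grade 2.

*Proof.* The upper bounds are Theorem 2, Theorem 3 and Proposition 1. Let the grade be $j\in\{1,2\}$.

*Step 1: gadgets.* We construct the following objects, all with the same nonempty set of kinds at the interfaces.

- A rooted context $P$ with nonempty path, and sets $V\subseteq V^+$ such that $P$ rejects $V$ and accepts $V^+$.
- Profiles $\mathrm{Test}(I)$ with $O(m)$ distinct subtrees that satisfy (3).
- A context $D$ with $j$ holes, one of whose paths contains an event other than $e$. It returns $V$ when all holes receive $V$. It returns $V^+$ when one hole receives $V^+$ and the other, if any, receives $V$.

For $j=1$, use Lemma 4 and $D=C$. The path of $C$ contains a non-idle event by Lemma 5.

For $j=2$, take a branching relay in a profile $\Lambda$. Let $P$ be the context of $s$, put $V=\mathrm{Val}(\Lambda_s)$, and let $D_0$ be the two-hole context from $s$ to $s_1,s_2$. Equality of signatures shows that the maps $L_1=D_0(\cdot,V)$ and $L_2=D_0(V,\cdot)$ fix $V$ and preserve acceptance by $P$. They generate a finite semigroup $\mathcal S$, and each element of $\mathcal S$ is the map of a context.

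Choose an idempotent $O$ in the minimal ideal of $\mathcal S$. Then $O\mathcal SO$ is a group with identity $O$. Let $L_i'$ be the inverse of $OL_iO$ in this group, and put
$$D(V_1,V_2)=O\big(D_0(L_1'(V_1),L_2'(V_2))\big).$$
Then $D(\cdot,V)=D(V,\cdot)=O$. The two paths of $D$ diverge, so one of them contains an event other than $e$.

Apply Lemma 4 to the relay below $s_1$. Denote the resulting sets by $V_0\subseteq V_0^+$ and the test profiles by $\mathrm{Test}_0(I)$. Let $P_1$ be the context from $s_1$ to the start of that relay. Then $P_1(V_0)=V$. Also $P$ accepts $P_1(V_0^+)$, because $s$ and $s_1$ have the same signature. Now $V^+=O(P_1(V_0^+))$ and $\mathrm{Test}(I)=OP_1[\mathrm{Test}_0(I)]$ have the required properties.

*Step 2: a choice between two profiles.* Obtain from $D$ a one-hole context $F$ whose path contains an event $a\ne e$, filling the other hole, if any, with a profile of value $V$. Then $F(V)=V$ and $F(V^+)=V^+$. Write $F=F_1F_2$, where the path of $F_2$ begins with $a$.

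For each view $t$ in the root label of $F_2$, let $t^e$ be obtained by setting $t[e]=\{\kappa(t)\}$. This is again a view, because kinds ignore $e$. To realize it, copy a state $z$ with view $t$ and redirect the $e$-transitions of the copy to $z$ alone, adding such a transition if there is none.

Given profiles $\Pi$ and $\Pi'$, let $\Omega$ have the views $t^e$ as root label. Its $e$-subtree is $F_2[\Pi']$, and its other subtrees are those of $F_2[\Pi]$. Put $\mathrm{Fork}(\Pi,\Pi')=F_1[\Omega]$.

Since $e$ is idle, the $e$-condition for $f$ at the root of $\Omega$ says exactly that $f\in\mathrm{Val}(F_2[\Pi'])$. The other conditions are those at the root of $F_2[\Pi]$. The omitted $e$-condition of $F_2[\Pi]$ coincides with that of $F_2[\Pi']$, since $a\ne e$. Therefore
$$\mathrm{Val}(\mathrm{Fork}(\Pi,\Pi'))=F_1\big(F_2(\mathrm{Val}(\Pi))\cap F_2(\mathrm{Val}(\Pi'))\big).$$
This value contains $V$ if both arguments do, and it contains $V^+$ if both arguments do. It is contained in $V$ if either argument is.

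*Step 3: the reduction.* Take $m$ top-down automata. For a state $z$ of automaton $i$, let $I_z=\{i\}$ if $z$ accepts the constant, and $I_z=\emptyset$ otherwise. Define
$$\Pi^z=\mathrm{Fork}\big(\mathrm{Test}(I_z),\ \mathrm{Fork}(D^{z,0},D^{z,1})\big),\qquad D^{z,c}=D[\Pi^{z^{c,1}},\dots,\Pi^{z^{c,j}}].$$
Every recursive occurrence lies at positive depth. So these equations define profiles with polynomially many distinct subtrees. Build $G$ by Lemma 1 from the $m$ profiles $P[\Pi^z]$ for the initial states $z$.

For a tuple $\mathbf z=(z_1,\dots,z_m)$, put $\Pi^{\mathbf z}=\bigcup_i\Pi^{z_i}$. By (3), these unions satisfy the same equations, with $I_{\mathbf z}=\bigcup_iI_{z_i}$. Call $\mathbf z$ *good* if its states accept a common term. If $\mathbf z$ is good, induction on that term gives $\mathrm{Val}(\Pi^{\mathbf z})\subseteq V$.

For the converse, assign $V$ to each occurrence of a good tuple and $V^+$ to each occurrence of any other tuple. Use the true values in the tests and side subtrees, and apply $\Phi$ on the finite paths between occurrences. If a tuple is not good, then $I_{\mathbf z}\ne[m]$, and each symbol leads to at least one child tuple that is not good. So the right-hand side of its equation evaluates to a superset of $V^+$. For a good tuple it evaluates to a superset of $V$. Thus (2) holds, and $\mathrm{Val}(\Pi^{\mathbf z})\supseteq V^+$ whenever $\mathbf z$ is not good.

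Hence $G$ has a supervisor exactly when the automata accept no common term. Both PSPACE and EXPTIME are closed under complement. ∎

We finish by showing that both hard cases occur.

**Example 2.** For $j\in\{1,2\}$, the specification $R_j$ has uncontrollable events $a_1,\dots,a_j$, controllable *digits* $1,2,3,4$, and an idle event $e$. No state is marked. For a set $r$ of digits, $[r]$ denotes a state with an $e$-loop and a transition to $[\emptyset]$ on each digit in $r$.

The states of $R_j$ are the initial state $o$, states $p_i,p_i'$ for $i\le j$, and $[\emptyset],[1],[2],[3],[4],[13],[23]$. Each $a_i$ leads from $o$ to every state except $[\emptyset]$. The remaining transitions, apart from the $e$-loops, are
$$\delta(p_i,a_i)=\{[1],[2],[\emptyset]\},\qquad\delta(p_i',a_i)=\{[1],[2]\},\qquad\delta(p_i',i)=\{[\emptyset]\}.$$

A *hint* is a pair $(w,d)$, where $w$ is a word of length at least two over the $a_i$ and $d\in\{1,2\}$. For a finite set $H$ of hints, the plant $G_H$ has copies of all $p_i,p_i',[r]$, and two more states $x_0$ and $z$. For each hint $(w,d)$ it has a separate path labelled $w$ from $x_0$ to $[d]$.

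Call $x_0$, $z$ and the inner states of these paths *hubs*. Each hub has an $e$-transition to $z$. On each $a_i$ it has transitions to $z$, to all $p_l,p_l'$, and to $[13],[23],[34]$. The one exception is that $x_0$ has no $a_1$-transition to $p_1$.

Consider the following solitaire game. At a word $w$, the player picks $d\in\{1,2\}$ with $(w,d)\notin H$, and is stuck if there is none. Play continues at $wa_d$ if $d\le j$, and ends successfully otherwise. It starts at $a_1$, where the pick must be 1. We claim that $G_H$ has a supervisor exactly when some play never gets stuck.

Given a supervisor, every hub is matched with $o$. The copy of $p_d'$ is matched with $p_d$ exactly when digit $d$ is disabled. Since $x_0$ needs an $a_1$-successor matched with $p_1$, some supervisor state after $a_1$ disables 1. Suppose a supervisor state after $w$ disables $d\le j$. Since $p_d$ needs the successor $[\emptyset]$, one of its $a_d$-successors disables 1 or 2. That digit is not hinted at $wa_d$, because $o$ has no successor $[\emptyset]$. This produces a play.

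Conversely, take a play that never gets stuck. If it is infinite, let it pick 1 forever once it is longer than all hints. The supervisor has the following states.

- Two *safe* states, enabling the digits $\{1,2,3\}$ and $\{1,2,4\}$ respectively.
- An initial state enabling no digit.
- Finitely many states that follow the play. Each enables 3 and the member of $\{1,2\}$ that is not picked.

Every state has an $e$-loop and $a_i$-transitions to both safe states, besides its transition along the play. Enabled digits lead to a safe state. The safe states supply $[1],[2],[3],[4],[13],[23]$ from the copies of $[13],[23],[34]$. The play states create no forbidden successor of a hub. They also supply the missing $p_1$ at the start, and $[\emptyset]$ after each $p_d'$ that is matched with $p_d$. This proves the claim.

Now let $\mathcal W=a_1a_1\{a_1,\dots,a_j\}^n$, with $n=0$ for $j=1$ and $n=N+2$ for $j=2$. Put
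$$H=\{(wa_1^t,2):w\in\mathcal W,\ 0\le t\le L\}\cup\{(wa_1^L,1):w\in\mathcal W\}.$$
Every play gets stuck. Deleting any one hint $(w',2)$ with $w'=wa_1^t$ and $|Q|+1<t<L$ lets the player escape.

A hub far from the end of its path has the view of $z$. So this deletion shrinks the profile only in the region from the prefix of $w'$ of length $|w'|-|Q|-1$ to the word $w'a_1$. For large $L$, there are therefore $N$ consecutive critical segments below every $w\in\mathcal W$. Lemma 2(a) shows that $R_1$ has a relay. For $j=2$, the prefixes of $\mathcal W$ span a tree of order at least $N+2$, so $R_2$ has grade 2 by Lemma 2(b).

Thus $\mathrm{BC}(R_1)$ is PSPACE-hard and $\mathrm{BC}(R_2)$ is EXPTIME-complete.

**Example 3.** We show that $\mathrm{BC}(R_1)$ is in PSPACE, and hence PSPACE-complete. Write $a=a_1$. The $e$-condition transports a colouring uniquely along $e$. Call a colouring at $w\in\{a,e\}^*$ *tenable* if all its transports along $e^*$ exist and have two properties:

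- they satisfy the marking and digit conditions, with respect to the true values;
- each kind agrees with its colour on whether $a$ and $aa$ can be performed.

Every colouring in the value at $w$ is tenable. Tenability is decidable in polynomial space, because digits lead only to the constant colouring $[\emptyset]$. That colouring lies in the value exactly when all states reachable by $e^*$ enable $e$ and do not enable $a$.

The *bit* of a tenable colouring records whether it uses $p_1'$. By the condition for digit 1, the bit determines the colours of all kinds that enable $a$. It is preserved along $e$. A *reply* at a position $(w,b)$ is a set of tenable colourings at $wa$ that witnesses the $a$-condition for bit $b$. Since $p_1'\in\delta(o,a)$, every reply at a position that uses $o$ contains a colouring with bit 1, and all its colourings again use $o$.

Draw edges from $(w,b)$ to $(we,b)$ and $(wa,1)$. Draw an edge to $(wa,0)$ if every reply contains a colouring with bit 0. In a solvable profile, every position reachable from $(\epsilon,0)$ is represented in the value, so it has a reply. Conversely, suppose that the initial colouring is tenable and every reachable position has a reply. Choosing replies that avoid bit 0 whenever possible shows that the tenable colourings at these positions satisfy (2).

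So solvability reduces to reachability on pairs $(\alpha(x_0,w),b)$, which is decidable in polynomial space.

**Remark 3.** The idle event cannot be omitted from the hardness claims, unless $\mathrm{PSPACE}=\Pi_2^p$. Remove $e$ from $R_1$. Example 2 still gives a relay. In Example 3, a failing path is now described by two exponentially bounded integers, which delimit its last run of zero bits. Each intermediate edge can be checked in polynomial time by repeated squaring. So the existence problem lies in $\Pi_2^p$.

On the other hand, adding one fresh idle event to any specification of positive grade makes the problem PSPACE-hard. The plants of Theorem 1(c), with self-loops added, still pass the test and still have no supervisor. By Theorem 1(b), the new specification therefore has positive grade.

## 6. Conclusion

Synchronous simulation-based controllability is the first level of a hierarchy of polynomial-time conditions. Some level is exact precisely for the specifications of grade 0, and the grade is computable. For fixed specifications with an idle event, the grade determines whether supervisor existence is in P, PSPACE-complete or EXPTIME-complete. Sharp bounds on the required level remain open, as does the full complexity classification without an idle event.
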